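# On the limits of the 4-cycle criterion for the distance of graph states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far forbidding a subgraph can control the distance of a graph state. Kapshikar and Kundu showed that a 4-cycle free graph of minimum degree $\delta$ has graph state distance $\delta$ or $\delta+1$, and asked for other conditions of this kind. We show that their criterion is optimal in two senses.

First, assuming the Exponential Time Hypothesis (ETH), we determine the approximability threshold of the distance on $H$-free graphs for every 2-connected graph $H$. For $H=K_{2,\lambda+1}$ with $\lambda\ge2$, the estimate $\delta+1$ is within a factor $\lambda$, and no algorithm running in time $n^{o(\log n)}$ on $n$-vertex graphs achieves a smaller constant factor. For every other 2-connected $H$ except the 4-cycle, every constant factor is NP-hard.

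Second, and unconditionally, any hereditary condition that guarantees distance at least $\delta/\lambda$ forces average degree at most $(1+o(1))\sqrt{\lfloor\lambda\rfloor n}$. This is sharp for every real $\lambda\ge1$.

Our reduction also applies to classical codes with 4-cycle free Tanner graphs. Under ETH, it is hard to tell whether their distance is within a factor $1+\varepsilon$ of Massey's majority-logic bound or exceeds it by an arbitrarily large constant factor.

## I. Introduction

In 1963, Massey [1] gave a way to read a distance guarantee directly from the parity checks of a code. If every bit lies in at least $\delta$ checks and no two checks share two bits, then the distance is at least $\delta+1$. In the language later introduced by Tanner [2], the hypothesis says that the graph of bits and checks has no 4-cycle.

Graphs enter quantum error correction through codeword stabilized (CWS) codes [3], which are built from a classical code and the graph state of a graph $G$. The distance $\mathrm{Gdist}(G)$ of this state bounds the distance of every non-degenerate code built on it. Kapshikar and Kundu [4] proved a quantum counterpart of Massey's bound: if $G$ has no 4-cycle and has minimum degree $\delta$, then $\mathrm{Gdist}(G)\in\{\delta,\delta+1\}$. This was the main tool in their proof that the minimum distance problem for quantum codes is NP-hard. A 4-cycle free graph on $n$ vertices has $\delta\le(1+o(1))\sqrt n$, which limited their additive hardness gap to order $\sqrt n$. They therefore proposed looking for other sufficient conditions that tie the distance to the minimum degree.

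*Hardness of distance problems.* The classical minimum distance problem is NP-hard [5], and remains so for every constant approximation factor [6], [7]. The exact problem is also hard for regular LDPC codes [8].

The quantity $\mathrm{Gdist}(G)-1$ equals the minimum degree of $G$ up to local complementation [9]. Javelle, Mhalla and Perdrix [10] showed that it can be linear in $n$, and that it is hard to approximate within any constant factor. Grigorescu, Jha and Samperton [11] obtained an additive gap of order $n^{1/3}$. Linear additive gaps are now known, by work of Ostrovsky [12] for quantum codes and bipartite graph states, and of Kapshikar [13] for quantum codes under randomized reductions.

These results settle the order of the additive gap, but they leave open what criteria like that of [4] can achieve. Does any other forbidden subgraph make the distance easy to estimate? Can a criterion of the same kind hold for denser graphs?

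### A. Our results and proof overview

A graph is *$H$-free* if it has no subgraph, induced or not, isomorphic to $H$. Thus $G$ is $K_{2,\lambda+1}$-free exactly when any two vertices have at most $\lambda$ common neighbours. The 4-cycle is the case $\lambda=1$. Our first result covers every 2-connected $H$.

**Theorem 1.** *Let $H$ be a 2-connected graph other than the 4-cycle.*

1. *If $H=K_{2,\lambda+1}$, then $\delta+1$ approximates $\mathrm{Gdist}$ within a factor $\lambda$ on $H$-free graphs. Assuming ETH, no algorithm running in time $n^{o(\log n)}$ achieves any smaller constant factor.*
2. *Otherwise, approximating $\mathrm{Gdist}$ on $H$-free graphs within any constant factor is NP-hard.*

On 4-cycle free graphs, the result of [4] gives a polynomial-time approximation scheme: output $\delta+1$ if $\delta$ is large, and search exhaustively otherwise. Under ETH, the 4-cycle is therefore the only 2-connected graph with this property.

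For non-bipartite $H$, part 2 already follows from the bipartite instances of [11], [12]. The main work is in part 1, where we show that the two ends of the following interval are hard to tell apart.

**Lemma 1.** *If $G$ is $K_{2,\lambda+1}$-free and has minimum degree $\delta$, then*
$$\frac{\delta+\lambda-1}{\lambda}\le \mathrm{Gdist}(G)\le\delta+1 .$$

Amplifying a known hardness gap is not enough here, because yes-instances must come within a factor $1+\varepsilon$ of the lower bound. We need a codeword that meets almost every check it touches in exactly two bits.

We encode satisfying assignments as $\mathbb F_q$-subspaces, viewed as minimum weight words of a binary Reed–Muller code. Our checks are cylinders over the parabola $\{(t,t^2)\}$ in characteristic two. When such a subspace meets such a cylinder, it almost always does so in two points. We then arrange these checks so that no two share two bits. The proof does not use the PCP theorem. It also shows that, under ETH, one cannot efficiently recognize when Massey's bound is nearly tight (Corollary 4).

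Our second result concerns density. A class of graphs is *hereditary* if it is closed under deleting vertices. For graph states, deleting a vertex corresponds to measuring its qubit in the $Z$ basis. Every condition defined by forbidden subgraphs, induced or not and in any number, is hereditary.

**Theorem 2.** *Let $\lambda\ge1$ be real. Let $\mathcal P$ be a hereditary class in which $\mathrm{Gdist}(G)\ge\delta(G)/\lambda$ whenever $\delta(G)$ is at least some constant $\delta_0$. Then the $n$-vertex graphs in $\mathcal P$ have average degree at most*
$$(1+o(1))\sqrt{\lfloor\lambda\rfloor\, n}.$$
*For every $\lambda$, some such class contains arbitrarily large graphs of minimum degree $(1-o(1))\sqrt{\lfloor\lambda\rfloor n}$.*

So the polarity graphs used in [4] are optimal among all hereditary criteria, including the leading constant. This remains true if the guarantee is weakened from $\delta$ to $\delta/1.99$. The bound of Theorem 2 also limits the distance of every non-degenerate CWS code whose graph lies in $\mathcal P$.

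Bounds of order $n^{3/2}$ on the number of edges are familiar from induced Turán problems [14], [15]. The point of Theorem 2 is the exact constant. Its proof combines a variant of Erdős–Simonovits regularization [16] with the local density of common neighbourhoods, an idea used by Conlon and Lee [17].

*Organization of the paper.* Section II fixes notation and lists the facts we use. Section III proves Lemma 1 and Theorem 2, with two claims deferred to the appendix. Section IV gives the formal hardness statements behind Theorem 1 and their proofs.

## II. Preliminaries

### A. Classical codes

All codes are binary and linear, and we identify a word with its support. We write $\mathrm{dist}(C)$ for the least weight of a non-zero word of $C$, with $\mathrm{dist}(\{0\})=\infty$. Distance is multiplicative under tensor products.

A *check* of $C$ is a set of coordinates that meets every codeword in an even number of places. Following [4], a family of sets is *ATOM* if any two of its members share at most one element. The *degree* of a family of checks is the minimum, over all coordinates, of the number of members containing that coordinate.

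A *$d$-flat* is an affine subspace of dimension $d$ over $\mathbb F_2$. The Reed–Muller code $\mathrm{RM}(r,k)$ consists of the Boolean functions of degree at most $r$ on $\mathbb F_2^k$.

**Fact 1** ([18], [19]). *The code $\mathrm{RM}(k-d,k)$ contains the indicator function of every $d$-flat. Each of its other non-zero words has weight at least $\frac32\cdot2^d$.*

### B. Graph states

Graphs are simple, $N(v)$ is the neighbourhood of $v$, and $\delta(G)$ is the minimum degree. The *codegree* of two distinct vertices is their number of common neighbours. Let $\mathrm{Odd}(S)$ be the set of vertices with an odd number of neighbours in $S$.

The graph state of $G$ is stabilized by the operators $X_v\prod_{u\in N(v)}Z_u$. Their product over $v\in S$ has support $S\cup\mathrm{Odd}(S)$. The least weight of a non-trivial stabilizer is therefore
$$\mathrm{Gdist}(G)=\min_{S\ne\emptyset}|S\cup\mathrm{Odd}(S)| .$$
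Taking $S$ to be a single vertex gives $\mathrm{Gdist}(G)\le\delta(G)+1$.

A *Tanner graph* $T$ is a bipartite graph whose two sides are called bits and checks. We specify a check by its set of neighbours, and put
$$w(T)=\min\{|S|+|\mathrm{Odd}(S)| : S\text{ a non-empty set of bits}\}.$$

**Fact 2** ([20]). *For every integer $t\ge1$ and every prime power $q\equiv1\pmod t$, there is a $K_{2,t+1}$-free graph on $(q^2-1)/t$ vertices with minimum degree at least $q-1$.*

**Fact 3** ([21]). *For fixed $g$, a graph with minimum degree at least $d$ and no cycle of length at most $g$ can be constructed in time $\mathrm{poly}(d)$.*

### C. The graph distance problem

An algorithm approximates $\mathrm{Gdist}$ within a factor $c$ if its output lies between $\mathrm{Gdist}(G)$ and $c\cdot\mathrm{Gdist}(G)$. For an integer $\lambda\ge2$ and $0<\varepsilon<1$, we consider the following promise problem.

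**Problem 1** ($\mathrm{GapGDist}_{\lambda,\varepsilon}$).

- **Instance:** A $K_{2,\lambda+1}$-free graph $G$ with $n$ vertices and minimum degree $\delta$.
- **Yes:** $\mathrm{Gdist}(G)\le(1+\varepsilon)\delta/\lambda$.
- **No:** $\mathrm{Gdist}(G)=\delta+1$.

All our reductions are deterministic. They start from one of the following facts.

**Fact 4** ([22]). *Assuming ETH, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.*

**Fact 5** ([7]). *Approximating the distance of a non-zero binary linear code within any constant factor is NP-hard under deterministic reductions.*

## III. Graph distance under hereditary conditions

We begin with the counting argument behind the criterion.

*Proof of Lemma 1.* Let $S$ be a set of $s\ge1$ vertices, each of degree at least $\delta$. Every $v\in S$ has at least $u=\delta-\lambda(s-1)$ neighbours that are adjacent to no other vertex of $S$. Hence
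$$|\mathrm{Odd}(S)|\ge s\,\bigl(\delta-\lambda(s-1)\bigr). \tag{1}$$
If $u\le0$, then $\lambda s\ge\delta+\lambda$. If $u\ge1$, then
$$\lambda|\mathrm{Odd}(S)|\ge\lambda su\ge\lambda(s-1)+\lambda u=\delta+(\lambda-1)u\ge\delta+\lambda-1 .$$
Either case gives the lower bound. The upper bound was noted in Section II. ∎

*Proof of Theorem 2.* Put $t=\lfloor\lambda\rfloor$. The class of $K_{2,t+1}$-free graphs proves the sharpness statement, by Lemma 1 and Fact 2.

Suppose that the upper bound fails for $\mathcal P$. We use two claims from the appendix.

- By Claim 1, there are constants $\theta,K>0$ and arbitrarily large graphs $G\in\mathcal P$ with the following properties. If $G$ has $n$ vertices, its average degree is at least $(1+2\theta)\sqrt{tn}$, and all its degrees lie in an interval $[d,Kd]$.
- By Claim 2, once $n$ is large, all codegrees in $G$ are at most a constant $B$.

Counting paths of length two gives $d(d-1)\le Bn$, so all degrees are $O(\sqrt n)$. It follows that the set $U_0$ of vertices of degree at least $(1+\theta)\sqrt{tn}$ has size $\Omega(n)$.

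Call a pair of distinct vertices *rich* if its codegree is at least $t+1$. For any $U\subseteq U_0$ of size $\Omega(n)$, the Cauchy–Schwarz inequality gives
$$\sum_{u,v\in U}|N(u)\cap N(v)|=\sum_{x}|N(x)\cap U|^2\ge\frac1n\Bigl(\sum_{u\in U}\deg u\Bigr)^2\ge(1+\theta)^2t|U|^2 .$$
The terms with $u=v$ contribute $o(|U|^2)$. Pairs that are not rich contribute at most $t|U|^2$ in total, and each remaining term is at most $B$. So for large $n$, some vertex of $U$ forms a rich pair with at least $\theta|U|/B$ vertices of $U$.

Since $t+1>\lambda$, we can fix an integer $s$ with
$$(t+1)(s-1)>\max\{\lambda s,\delta_0\}. \tag{2}$$
For $i=1,\dots,s$, choose a vertex $u_i\in U_{i-1}$ as in the previous paragraph. Form $U_i$ from its rich partners in $U_{i-1}$ by discarding

- the neighbours of $u_i$, and
- the neighbours of every vertex in $N(u_i)\cap N(u_j)$, for all $j<i$.

Only $O(\sqrt n)$ vertices are discarded, so $|U_i|=\Omega(n)$ and the process can continue. The resulting set $S=\{u_1,\dots,u_s\}$ is independent, all its pairs are rich, and no vertex has three neighbours in it.

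Delete every vertex with exactly one neighbour in $S$, obtaining $G'\in\mathcal P$. In $G'$ we have $\mathrm{Odd}(S)=\emptyset$, so $\mathrm{Gdist}(G')\le s$. Each $u_i$ keeps at least $(t+1)(s-1)$ neighbours. Every other remaining vertex loses at most $sB$ neighbours, by the codegree bound. Thus $\delta(G')\ge(t+1)(s-1)$ for large $n$. By (2), this contradicts the hypothesis on $\mathcal P$. ∎

## IV. Hardness of graph distance with a forbidden subgraph

The reduction for $K_{2,\lambda+1}$-free graphs has four steps. Lemma 2 turns a formula into codes in which satisfying assignments appear as subspaces. Lemma 3 supplies an ATOM family of checks for which those subspaces nearly attain Massey's bound. Lemma 4 converts the result into a Tanner graph with codegrees at most $\lambda$. Lemma 5 passes to a graph state.

The first lemma uses the fact that $x^{2^d-1}$ has a non-zero sum over every $d$-flat. This is known from the theory of sum-free functions [23]; see [24] for the connection with Reed–Muller subcodes. We include its short proof. Amplification by tensor powers is as in [6].

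**Lemma 2.** *Fix $q=2^s$ and $L\ge1$. Given a 3-CNF formula $\varphi$ with $N$ clauses, one can compute in time $2^{O(\sqrt N)}$ an integer $\ell=O(\sqrt N)$ and a list of binary codes with coordinate set $\mathbb F_q^{4\ell}$, such that:*

1. *if $\varphi$ is satisfiable, some code on the list contains the indicator of an $\ell$-dimensional $\mathbb F_q$-subspace;*
2. *if $\varphi$ is unsatisfiable, every code on the list has distance at least $Lq^\ell$.*

*Proof.* Let $a=\lceil\sqrt N\rceil$. Place the literal occurrences of $\varphi$ in distinct cells of an array with $3a$ rows and $a$ columns, keeping each clause within one column. Given vectors $y^1,\dots,y^a\in\mathbb F_q^{3a}$, we read the variable in cell $(i,j)$ as true when $y^j_i\ne0$.

Put $A=\mathbb F_q^a\times\mathbb F_q^{3a}$ and $d=sa$, so that $A$ has dimension $4d$ over $\mathbb F_2$. Let $e_1,\dots,e_a$ be the standard basis of $\mathbb F_q^a$. For $f:A\to\mathbb F_2$ and $Y\subseteq\mathbb F_q^{3a}$, write
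$$f_j(Y)=\sum_{y\in Y}f(e_j,y)\in\mathbb F_2 .$$
Consider the following linear equations in $f$.

- For each column $j$, require $f_j(\mathbb F_q^{3a})=1$.
- For each clause, require $f_j(Y)=1$, where $j$ is its column and $Y$ is the set of values of $y^j$ that satisfy it.
- For cells $(i,j)$ and $(i',j')$ holding the same variable, require $f_j(\{y:y_i\ne0\})=f_{j'}(\{y:y_{i'}\ne0\})$.

Write this system as $Pf=b$.

A satisfying assignment fills the array with a $0/1$ matrix $Z$, with zeros in the unused cells. The indicator of the $a$-dimensional $\mathbb F_q$-subspace $W_0=\{(x,Zx):x\in\mathbb F_q^a\}$ then solves the system.

Conversely, suppose that the indicator of a flat solves the system. Its fibre over $e_j$ is a flat of odd size, hence a single point $y^j$. The remaining equations say that $y^1,\dots,y^a$ describe a consistent satisfying assignment.

We now make the system homogeneous. Identify $A$, as an $\mathbb F_2$-space, with the field $\mathbb F_{2^{4d}}$, and define the $\mathbb F_2$-linear map
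$$\Lambda(f)=\sum_{x\in A}f(x)\,x^{2^d-1}.$$
If $f$ is the indicator of the $d$-flat $x_0+\langle u_1,\dots,u_d\rangle$, then
$$\Lambda(f)=\sum_{c\in\mathbb F_2^d}\ \prod_{k=0}^{d-1}\Bigl(x_0^{2^k}+\sum_{i=1}^d c_iu_i^{2^k}\Bigr)=\det\bigl(u_i^{2^k}\bigr)_{i,k}\ne0 . \tag{3}$$
Indeed, summing over $c$ cancels every term of the expansion that omits some $c_i$. What remains is a permanent, which equals the determinant in characteristic two. This Moore determinant is non-zero because the $u_i$ are independent over $\mathbb F_2$.

For each non-zero $\beta\in A$, define the linear code
$$D_\beta=\{f\in\mathrm{RM}(3d,4d):\ \Lambda(f)=c\beta\text{ and }Pf=cb\text{ for some }c\in\mathbb F_2\}.$$
If $\varphi$ is satisfiable, the indicator $f$ of $W_0$ lies in $D_{\Lambda(f)}$. On the other hand, by (3), any indicator of a $d$-flat in $D_\beta$ has $c=1$ and so solves $Pf=b$. If $\varphi$ is unsatisfiable there is no such word, and Fact 1 gives $\mathrm{dist}(D_\beta)\ge\frac32q^a$ for every $\beta$.

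Fix an integer $h\ge1$ with $(3/2)^h\ge L$. Set $\ell=ah$ and output the codes $D_\beta^{\otimes h}$. In the satisfiable case, one of them contains the indicator of $W_0^h$. Otherwise, each has distance at least $Lq^\ell$. There are fewer than $q^{4a}$ codes, and each is computed by linear algebra in dimension at most $q^{4\ell}$. ∎

The next lemma is the source of the sharp constant. It borrows a familiar device from finite geometry, in which points at infinity correct the parity along parallel lines.

**Lemma 3.** *Let $q$ be a power of two, and let $D$ be a binary code with coordinate set $\mathbb F_q^{4\ell}$. In time $\mathrm{poly}(q^\ell)$ one can construct a code $C$ and an ATOM family of checks of $C$ of degree $\gamma=(q^{4\ell}-1)q^\ell$, such that:*

1. *$\mathrm{dist}(C)\ge q^{4\ell}\,\mathrm{dist}(D)$;*
2. *if $D$ contains the indicator of an $\ell$-dimensional $\mathbb F_q$-subspace, then $\mathrm{dist}(C)\le\bigl(1+\frac2{q-1}\bigr)q^{5\ell}$.*

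*Proof.* Identify $\mathbb F_q^{4\ell}$, as an $\mathbb F_q$-space, with the field $F=\mathbb F_{q^{4\ell}}$. Choose an $\mathbb F_q$-subspace $U\subseteq F$ of dimension $3\ell+1$, with coordinates $u_1,\dots,u_{3\ell+1}$, and let
$$V=\{u\in U:u_2=u_1^2\}.$$
This is an $\mathbb F_2$-subspace of size $q^{3\ell}$. Let $V'$ be an $\mathbb F_2$-complement of $V$ in $F$, so that $|V'|=q^\ell$. For $\alpha\in F\setminus\{0\}$ and $a\in V'$, put
$$V_{\alpha,a}=\{(\alpha v,\ \alpha v(v+a)):v\in V\}\subseteq F\times F,$$
where products are taken in $F$. Squaring is additive, so these $\gamma$ sets are $\mathbb F_2$-subspaces.

Any two of them meet only in zero. To see this, note that a non-zero $(x,y)\in V_{\alpha,a}$ has $x\ne0$ and $y/x=v+a$. Since $F=V\oplus V'$, this determines $v$ and $a$, and then $\alpha=x/v$.

The coordinates of $C$ are the points of $F\times F$, together with one new coordinate $\infty_{\alpha,a}$ for each pair $(\alpha,a)$. For each coset of $V_{\alpha,a}$, form a check consisting of that coset and $\infty_{\alpha,a}$. These checks form an ATOM family. A point of $F\times F$ lies in $\gamma$ of them, and a new coordinate lies in $q^{5\ell}>\gamma$ of them.

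Let $C$ consist of the words that satisfy all these checks and whose restriction to $F\times F$ has the form $(x,y)\mapsto f(x)$ with $f\in D$. If $f=0$, the checks force the whole word to vanish. This proves part 1.

For part 2, let $W$ be the given subspace. Call $\alpha$ *bad* if $V\cap\alpha^{-1}W=\{0\}$. The points of the coset $(x_0,y_0)+V_{\alpha,a}$ that lie in $W\times F$ correspond to
$$\{v\in V:x_0+\alpha v\in W\}.$$
This set is empty or a coset of $V\cap\alpha^{-1}W$, so it has even size unless $\alpha$ is bad. If $\alpha$ is bad, then $F=\alpha V\oplus W$ by comparing sizes, and the set has exactly one element for every $x_0$. Therefore
$$(W\times F)\ \cup\ \{\infty_{\alpha,a}:\alpha\text{ bad},\ a\in V'\} \tag{4}$$
is a word of $C$.

It remains to count the bad $\alpha$. For every $\alpha$, a dimension count gives a non-zero vector $u\in U\cap\alpha^{-1}W$. If $u_1u_2\ne0$, then $(u_2/u_1^2)\,u$ is a non-zero vector of $V\cap\alpha^{-1}W$. So if $\alpha$ is bad, $\alpha^{-1}W$ contains at least $q-1$ non-zero vectors of $U$ with $u_1u_2=0$, namely the non-zero $\mathbb F_q$-multiples of $u$.

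There are fewer than $2q^{3\ell}$ non-zero vectors of $U$ with $u_1u_2=0$. Each lies in $\alpha^{-1}W$ for exactly $q^\ell-1$ values of $\alpha$. Hence at most $2q^{4\ell}/(q-1)$ values are bad, and the word (4) has weight at most $q^{5\ell}+2q^{5\ell}/(q-1)$. ∎

The ATOM checks alone need not define $C$. The next lemma enforces the missing constraints at a negligible cost in degree, and uses the full allowance of $\lambda$ common neighbours.

**Lemma 4.** *Fix an integer $\lambda\ge1$ and $0<\eta\le\frac12$. Let $C\subseteq\mathbb F_2^m$ be a code with an ATOM family $\mathcal L$ of checks of degree $\gamma\ge1$. In polynomial time one can construct an integer $M$ and a $K_{2,\lambda+1}$-free Tanner graph $T$, whose minimum bit degree $\delta$ satisfies*
$$(1-\eta)\lambda\gamma M\le\delta\le(\lambda\gamma+1)M .$$
*The code defined by $T$ has distance $M\,\mathrm{dist}(C)$, and*
$$w(T)=\min\{\delta+1,\ M\,\mathrm{dist}(C)\}.$$

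*Proof.* Let $h_1,\dots,h_{m'}\subseteq[m]$, with $m'\le m$, be checks that define $C$. Put $\kappa=\lambda\gamma+1$, and let $M$ be the least prime that is at least $2\kappa m/\eta$. In particular $M\ge4\kappa m$. Choose distinct $t_1,\dots,t_m\in\mathbb F_M$, and disjoint sets $R_1,\dots,R_{m'}\subseteq\mathbb F_M$ of size $2\kappa$ each. Their union $R$ has size at most $\eta M$.

The bits of $T$ are the pairs in $[m]\times\mathbb F_M$. We call $\{i\}\times\mathbb F_M$ the $i$-th *fibre*. We use the polynomials
$$p(t)=ct^2+at+b,\qquad c\in\{1,\dots,\lambda\},\quad a,b\in\mathbb F_M .$$
For $J\subseteq[m]$, write $J[p]=\{(i,p(t_i)):i\in J\}$. The checks of $T$ are of three types:

- (a) every pair of distinct bits in the same fibre;
- (b) $h_k[p]$, for every $k$ and every $p$ with $a\in R_k$;
- (c) $J[p]$, for every $J\in\mathcal L$ and every $p$ with $a\notin R$.

*Codegrees.* Two bits in the same fibre share exactly one check. Two bits in different fibres lie on exactly $\lambda$ of our polynomials, one for each $c$. Each of these polynomials gives at most one check containing both bits, because $\mathcal L$ is ATOM and the $R_k$ are disjoint.

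A check of type (a) shares at most one bit with any other check. The same holds for two checks that use the same polynomial. Checks that use different polynomials share at most two bits, and at most one when $\lambda=1$, since the leading coefficients then agree. Thus $T$ is $K_{2,\lambda+1}$-free.

*Degrees.* A bit lies on exactly one polynomial for each pair $(c,a)$. Type (c) alone therefore gives $\delta\ge(1-\eta)\lambda\gamma M$. Now take a coordinate lying in exactly $\gamma$ members of $\mathcal L$. A bit in its fibre lies in at most $\gamma$ checks for each pair $(c,a)$, and in $M-1$ checks of type (a). So $\delta\le\kappa M$.

*Distance.* The sets of bits $S$ with $\mathrm{Odd}(S)=\emptyset$ are exactly the sets $x\times\mathbb F_M$ with $x\in C$. This gives the distance of the code defined by $T$. These sets and the single bits show that $w(T)$ is at most the stated minimum.

For the reverse inequality, let $S\ne\emptyset$ be a set of bits with $|S|+|\mathrm{Odd}(S)|\le\delta$. We show that $S=x\times\mathbb F_M$ for some $x\in C$.

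Let $S$ have $s_i$ bits in fibre $i$, and let $x=\{i:s_i>M/2\}$. Let $E$ be the symmetric difference of $S$ and $x\times\mathbb F_M$, and put $e=|E|$. The checks of type (a) give
$$\delta\ge\sum_is_i(M-s_i)\ge eM/2,$$
so $e\le2\kappa\le M/2$.

Suppose that $x$ violates some $h_k$. Then $x\times\mathbb F_M$ violates all $2\kappa\lambda M$ checks $h_k[p]$ of type (b). Each bit lies in at most $2\kappa\lambda$ of them. Hence
$$|\mathrm{Odd}(S)|\ge2\kappa\lambda(M-e)\ge\kappa M\ge\delta,$$
which is impossible since $|S|\ge1$. So $x\in C$, and $\mathrm{Odd}(S)=\mathrm{Odd}(E)$.

Finally, $\lambda e\le\lambda M/2\le\delta$. If $e\ge1$, then (1) applied to $E$ gives
$$|\mathrm{Odd}(E)|\ge e\bigl(\delta-\lambda(e-1)\bigr)=\delta+(e-1)(\delta-\lambda e)\ge\delta,$$
which is again impossible. Thus $E$ is empty, as required. ∎

The last step attaches graphs of large distance to the checks. This idea is due to Javelle, Mhalla and Perdrix [10], who used Paley graphs.

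**Lemma 5.** *Fix $g\ge4$. Given a Tanner graph $T$ with minimum bit degree $\delta$, one can construct in polynomial time a graph $G\supseteq T$ with $\delta(G)=\delta$ and $\mathrm{Gdist}(G)=w(T)$, in which every cycle of length at most $g$ lies in $T$.*

*Proof.* By Fact 3, take a graph $\Gamma$ with minimum degree at least $\delta+2$ and no cycle of length at most $g$. For each check $y$, add a new copy $\Gamma_y$ of $\Gamma$ and identify one of its vertices with $y$. The resulting graph $G$ has minimum degree $\delta$. Each of its cycles lies in $T$ or in a single copy.

Suppose that $S$ meets some $\Gamma_y$ in a non-empty set $S'$. By Lemma 1, the set $S'\cup\mathrm{Odd}(S')$, computed inside $\Gamma_y$, has at least $\delta+2$ vertices. All of them except possibly $y$ lie in $S\cup\mathrm{Odd}(S)$, so this set has size at least $\delta+1\ge w(T)$. Every other $S$ consists of bits, and then $|S\cup\mathrm{Odd}(S)|$ is the quantity minimized in $w(T)$. ∎

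**Theorem 3.** *Assume ETH. For every integer $\lambda\ge2$ and every $0<\varepsilon<1$, the problem $\mathrm{GapGDist}_{\lambda,\varepsilon}$ cannot be solved in time $n^{o(\log n)}$.*

*Proof.* Choose $0<\eta\le\frac12$ with $(1+\eta)^2/(1-\eta)\le1+\varepsilon$. Choose a power of two $q$ with $2/(q-1)\le\eta$, and let $L=\lambda+2$.

Given a formula $\varphi$ with $N$ clauses, apply Lemma 2. Apply Lemmas 3, 4 and 5, the last with $g=4$, to each code on the list. This takes time $2^{O(\sqrt N)}$. Each resulting graph $G$ is $K_{2,\lambda+1}$-free, because all its 4-cycles lie in $T$. Moreover,
$$\mathrm{Gdist}(G)=\min\{\delta+1,\ M\,\mathrm{dist}(C)\},\qquad\gamma\le q^{5\ell}\le(1+\eta)\gamma .$$

If $\varphi$ is satisfiable, then for some code on the list,
$$M\,\mathrm{dist}(C)\le(1+\eta)^2\gamma M\le(1+\varepsilon)\delta/\lambda . \tag{5}$$
So some graph is a yes-instance. If $\varphi$ is unsatisfiable, then for every code on the list,
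$$M\,\mathrm{dist}(C)\ge L\gamma M\ge\frac{L}{\lambda+1}\,\delta>\delta . \tag{6}$$
So every graph is a no-instance.

Run an algorithm with time bound $n^{o(\log n)}$ on each graph, stopping it at that bound, and accept if it ever answers yes. Since $n=2^{O(\sqrt N)}$, this decides $\varphi$ in time $2^{o(N)}$, contrary to Fact 4. ∎

### A. Classical codes and other forbidden subgraphs

Lemma 4 also holds for $\lambda=1$, which gives the consequence for Massey's bound. The bit degrees in these instances grow with the length.

**Corollary 4.** *Assume ETH, and fix $0<\varepsilon<1$ and $K\ge2$. Given a 4-cycle free Tanner graph with $n$ vertices and minimum bit degree $\delta$, no algorithm running in time $n^{o(\log n)}$ can distinguish whether its code has distance at most $(1+\varepsilon)\delta$ or at least $K\delta$.*

*Proof.* Repeat the proof of Theorem 3 with $\lambda=1$ and $L=2K$, omitting Lemma 5. The code defined by $T$ has distance $M\,\mathrm{dist}(C)$, so (5) and (6) give the two cases. ∎

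We next show that forbidding any finite set of other cycles does not help.

**Theorem 5.** *For every fixed $g\ge4$, it is NP-hard to approximate $\mathrm{Gdist}$ within any constant factor on graphs in which every cycle of length at most $g$ has length four.*

*Proof.* Let $C\subseteq\mathbb F_2^m$ be a non-zero code, defined by at most $m$ non-empty checks $h_k$. Put $\Delta=2m^2+2$ and $M=2m\Delta^{g+1}$.

We first build a Tanner graph $T_0$ on the bits $[m]\times[M]$. Start with the checks $\{(i,u),(i,u+1)\}$ for $1\le u<M$, which we call *links*. Then, for each $k$, add $mM$ checks, each consisting of one bit from every fibre $i\in h_k$. Add these checks one at a time, and choose their bits one at a time. Each chosen bit must have current degree less than $\Delta$, and must be at distance more than $g$ from the bits already chosen for that check.

Such a bit always exists. At most $m^2M$ checks are added, so at most $M/2$ bits in a fibre reach degree $\Delta$. All degrees stay at most $\Delta$, so the distance rule excludes fewer than $m\Delta^{g+1}=M/2$ bits. By the distance rule, $T_0$ has no cycle of length at most $g$.

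Obtain $T$ by replacing each link with $mM$ copies of itself. A cycle through two copies of the same link has length four. Every other cycle gives a cycle of the same length in $T_0$.

If a set of bits is not a union of fibres, it violates all $mM$ copies of some link. If it equals $x\times[M]$ with $x\notin C$, it violates the $mM$ checks added for some $h_k$. If $x\in C$, it violates nothing and has size $M|x|\le mM$. Hence $w(T)=M\,\mathrm{dist}(C)$. Lemma 5 and Fact 5 complete the proof. ∎

*Proof of Theorem 1.* In part 1 we have $\lambda\ge2$, so Lemma 1 gives $\mathrm{Gdist}(G)\le\delta+1\le\lambda\,\mathrm{Gdist}(G)$. Theorem 3 rules out every smaller constant factor.

If $H$ has a cycle of length other than four, then Theorem 5 with $g\ge|V(H)|$ gives part 2. It remains to check that a 2-connected graph whose cycles all have length four is some $K_{2,t}$.

Build the graph from a 4-cycle by adding ears, and suppose that the current graph is $K_{2,t}$. All paths in it between the ends of the next ear must have the same length. Adjacent vertices are joined by paths of lengths one and three. Two vertices on a side of size at least three are joined by paths of lengths two and four. So the ends form a side of size two, the ear has length two, and the new graph is $K_{2,t+1}$. ∎

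## V. Conclusion

The 4-cycle criterion of Kapshikar and Kundu is extremal in two ways. No hereditary condition with the same guarantee admits asymptotically denser graphs. Under ETH, no other 2-connected forbidden subgraph admits a polynomial-time approximation scheme, and with codegrees at most $\lambda\ge2$ the estimate $\delta+1$ has the best constant approximation factor possible in polynomial time.

Two questions remain. Our reduction for bounded codegree takes time $2^{O(\sqrt N)}$, so Theorem 3 and Corollary 4 rest on ETH, and we do not know whether those problems are NP-hard. We also do not know the complexity of deciding whether a 4-cycle free graph has distance $\delta$ or $\delta+1$. For our method to settle this, the loss of $2/(q-1)$ in Lemma 3, and the loss of $\eta$ in Lemma 4, would have to vanish entirely.

## Appendix: Claims in the proof of Theorem 2

**Claim 1.** *Let $c>0$ and $0<\eta<\frac13$. There is a constant $K$ such that the following holds for all large $n$. Every graph with $n$ vertices and at least $cn^{3/2}$ edges has an induced subgraph, on $m\ge1$ vertices say, with at least $(1-3\eta)cm^{3/2}$ edges and all degrees in an interval $[d,Kd]$, where $d\ge\eta cn^{1/4}$.*

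*Proof.* Choose a non-empty induced subgraph, with $p$ vertices and $e$ edges, that maximizes $e/p^{5/4}$. Then
$$e\ge cn^{1/4}p^{5/4}\ge cp^{3/2}.$$
Its average degree $\bar d=2e/p$ is at least $cn^{1/4}$, so $p$ grows with $n$. Fix an integer $k$ with $k(3/k)^{5/4}\le\eta$, and assume that $p\ge k$.

The set $A$ of its vertices of degree more than $k\bar d$ has size at most $p/k$. Split the other vertices into $k$ parts of size at most $2p/k$. By maximality, the union of $A$ with any one part spans at most $(3/k)^{5/4}e$ edges. Deleting $A$ therefore removes at most $\eta e$ edges.

Now repeatedly delete vertices of degree less than $\eta\bar d$. This removes at most $\eta\bar dp=2\eta e$ further edges. What remains has the required properties, with $d=\eta\bar d$ and $K=k/\eta$. ∎

**Claim 2.** *Let $\mathcal P$ satisfy the hypothesis of Theorem 2. For every $K$ there is a constant $B$ such that, for all large $d$, every $G\in\mathcal P$ with degrees in $[d,Kd]$ has all codegrees at most $B$.*

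*Proof.* Call two vertices $u,v$ *twins* if they have the same neighbours outside $\{u,v\}$. A graph with twins has distance at most two. Fix an integer $k>\max\{\delta_0,2\lambda\}$. Then no graph in $\mathcal P$ with minimum degree at least $k$ has twins. In particular, $\mathcal P$ contains neither $K_{k+1}$ nor $K_{k,k}$.

By Ramsey's theorem, there is an $r$ such that any $r$ vertices contain a clique of size $k+1$ or an independent set of size $k$. Applying this to both sides of a $K_{r,r}$ shows that every graph in $\mathcal P$ is $K_{r,r}$-free.

Take distinct vertices $u,v$ of $G$, and put $X=N(u)\cup N(v)$. Call a vertex *heavy* if it has at least $d/2$ neighbours in $X$. For $d\ge4r$, the neighbourhood of a heavy vertex contains at least $(d/4)^r/r!$ subsets of $X$ of size $r$. There are at most $(2Kd)^r/r!$ such subsets, and each has fewer than $r$ common neighbours. So there are at most $\nu=r(8K)^r$ heavy vertices.

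Delete every vertex outside $\{u,v\}$ that is heavy or is adjacent to exactly one of $u$ and $v$. The remaining graph lies in $\mathcal P$ and has $u,v$ as twins, so it has a vertex of degree less than $k$. Every remaining vertex outside $\{u,v\}$ has degree at least $d/2-\nu$, which is at least $k$ for large $d$. Hence $u$ or $v$ has degree less than $k$. Only heavy common neighbours were deleted, so the codegree of $u$ and $v$ in $G$ is less than $B=k+\nu$. ∎

## References

[1] J. L. Massey, *Threshold Decoding*. MIT Press, 1963.

[2] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] A. Cross, G. Smith, J. A. Smolin, and B. Zeng, "Codeword stabilized quantum codes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] U. Kapshikar and S. Kundu, "On the hardness of the minimum distance problem of quantum codes," *IEEE Trans. Inf. Theory*, vol. 69, 2023. arXiv:2203.04262.

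[5] A. Vardy, "The intractability of computing the minimum distance of a code," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[6] I. Dumer, D. Micciancio, and M. Sudan, "Hardness of approximating the minimum distance of a linear code," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[7] Q. Cheng and D. Wan, "A deterministic reduction for the gap minimum distance problem," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[8] C. Jia, Q. Peng, K. Liu, G. Wang, and G. Yan, "On the intractability of the minimum distance problem for regular LDPC codes," arXiv:2606.23161, 2026.

[9] P. Høyer, M. Mhalla, and S. Perdrix, "Resources required for preparing graph states," in *Proc. ISAAC*, 2006.

[10] J. Javelle, M. Mhalla, and S. Perdrix, "On the minimum degree up to local complementation: Bounds and complexity," in *Proc. WG*, 2012.

[11] E. Grigorescu, V. Jha, and E. Samperton, "On the hardness of approximating minimum distances of quantum codes," arXiv:2509.21469, 2025.

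[12] R. Ostrovsky, "Metric self-dual completion and optimal additive hardness for quantum and graph-state distance," arXiv:2609.22669, 2026.

[13] U. Kapshikar, "Hardness of approximating quantum code distance beyond $\sqrt N$," arXiv:2609.33956, 2026.

[14] P.-S. Loh, M. Tait, C. Timmons, and R. Zhou, "Induced Turán numbers," arXiv:1610.06521, 2016.

[15] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon, "Kővári–Sós–Turán theorem for hereditary families," arXiv:2401.10853, 2024.

[16] P. Erdős and M. Simonovits, "Some extremal problems in graph theory," in *Combinatorial Theory and its Applications I*. North-Holland, 1970.

[17] D. Conlon and J. Lee, "On the extremal number of subdivisions," arXiv:1807.05008, 2018.

[18] T. Kasami and N. Tokura, "On the weight structure of Reed–Muller codes," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[19] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, Chs. 13 and 15. North-Holland, 1977.

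[20] Z. Füredi, "New asymptotics for bipartite Turán numbers," *J. Combin. Theory Ser. A*, vol. 75, 1996.

[21] F. Lazebnik and V. A. Ustimenko, "Explicit construction of graphs with an arbitrary large girth and of large size," *Discrete Appl. Math.*, vol. 60, 1995.

[22] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[23] C. Carlet, "Two generalizations of almost perfect nonlinearity," *J. Cryptology*, vol. 38, 2025.

[24] P. Heering, C. Kaspers, and V. Taranchuk, "On Reed–Muller subcodes, Grassmannian partitions and sum-free functions," arXiv:2605.22958, 2026.
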